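# A Short Proof of the Posterior Consistency of the Silverman $g$-prior

Claude

*Autonomous unpublished manuscript*

## Abstract

The Silverman $g$-prior turns the choice of support vectors in kernel regression into a Bayesian model choice problem. Zhang, Jordan and Yeung showed that the resulting procedure is consistent. We give a shorter proof of their theorem. The marginal likelihood depends on the response only through the minimum of a regularized least-squares objective. We bound this minimum above for the true model by inserting the true coefficients, and below for a rival model by completing one square. The only probabilistic tools are Markov's inequality and the weak law of large numbers. The argument also covers a true null model, handles the conjugate prior with no monotonicity assumption, and yields the relationship with the Bayesian information criterion.

## 1 Introduction

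Given training pairs $\{\mathbf x_i,y_i\}_{i=1}^n$ and a reproducing kernel $K$, a kernel method fits a function

$$f(\mathbf x)=u+\sum_{j=1}^n\beta_jK(\mathbf x,\mathbf x_j)$$

under a penalty proportional to $g\,\boldsymbol\beta'\mathbf K\boldsymbol\beta$, where $\mathbf K=[K(\mathbf x_i,\mathbf x_j)]$. The normal prior that corresponds to this penalty goes back to Silverman [9], and Zhang, Jordan and Yeung [10] named it the *Silverman $g$-prior*.

A sparse fit retains only a set $\gamma$ of $n_\gamma$ terms. Write $\mathbf K_\gamma$ for the columns of $\mathbf K$ indexed by $\gamma$, and $\mathbf K_{\gamma\gamma}$ for the corresponding principal submatrix. The main theorem of [10] says that Bayes factors asymptotically select the true set.

The proof in [10], which is the only one we know for this prior, rests on three distributional lemmas. One replaces the regularized residual by the ordinary residual sum of squares, using simultaneous diagonalization and the moments of noncentral chi-square variables. The other two are quoted from Fernández, Ley and Steel [4]. They give the limits of the normalized residual sums of squares and the chi-square limit of the likelihood ratio statistic. Related results use comparable machinery. Casella et al. [2] combine a Schwarz approximation with the doubly noncentral beta distribution. The framework of Chib and Kuffner [3] calls for separate asymptotics of likelihood ratios and posterior densities. Shang and Clayton [7] treat independent normal priors in growing dimension, with prior variances of at most polynomial growth.

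Our proof dispenses with all three lemmas. Consistency is a one-sided statement, so one inequality for each model is enough. We compare both regularized residuals directly with the squared length of the noise. We never compute an estimator or identify the distribution or limit of a residual.

The ingredients are not new. The expression of a Gaussian marginal likelihood through a ridge minimum is classical; see, for example, [11]. Absorbing a cross term by projecting the noise is a standard step in oracle inequalities of the Birgé–Massart type [1], and we take it in the form found in [5, Ch. 2]. Moment arguments are familiar from the study of selection criteria [8], and the final distinction between nested and non-nested rivals is that of [4, 10]. Our contribution is to show that these elementary steps suffice for the whole theorem.

## 2 Main Results

As in [10], the model $\mathcal M_\gamma$ is

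$$\mathbf y=u\mathbf 1_n+\mathbf K_\gamma\boldsymbol\beta_\gamma+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim N_n(\mathbf 0,\sigma^2\mathbf I_n),\qquad \boldsymbol\beta_\gamma\mid\sigma\sim N_{n_\gamma}\big(\mathbf 0,\sigma^2(g_\gamma\mathbf K_{\gamma\gamma})^{-1}\big).\tag{1}$$

Each model stays fixed as $n\to\infty$. Put $\widetilde{\mathbf K}_\gamma=[\mathbf 1_n,\mathbf K_\gamma]$. The null model has $n_\gamma=0$, and an empty determinant equals 1.

In [10], $\mathbf K_{\gamma\gamma}$ is treated as a constant positive definite matrix (see the constant in equation (15) there). Because centering a kernel makes it depend on $n$, we allow $\mathbf K_{\gamma\gamma}$ to vary, with eigenvalues bounded away from $0$ and $\infty$.

The data come from a model $\mathcal M_\nu$ with fixed parameters $\widetilde{\boldsymbol\beta}_\nu=(u,\boldsymbol\beta_\nu')'$ and $\sigma^2>0$. All probabilities refer to this distribution. Let

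$$\boldsymbol\mu=\widetilde{\mathbf K}_\nu\widetilde{\boldsymbol\beta}_\nu,\qquad \Delta_\gamma=\min_{\boldsymbol\theta}\|\boldsymbol\mu-\widetilde{\mathbf K}_\gamma\boldsymbol\theta\|^2$$

be the true mean and its squared distance from $\mathcal M_\gamma$. The hypotheses are conditions (5), (10) and (11) of [10]. For each model,

$$\tfrac1n\widetilde{\mathbf K}_\gamma'\widetilde{\mathbf K}_\gamma\ \text{ is positive definite and has a positive definite limit,}\tag{2}$$

$$\Delta_\gamma/n\to c_\gamma\in(0,\infty)\quad\text{if }\mathcal M_\gamma\not\supseteq\mathcal M_\nu,\tag{3}$$

$$g_\gamma=\frac{w_1(n_\gamma)}{w_2(n)},\qquad \lim_{t\to\infty}w_2(t)=\infty,\qquad \lim_{t\to\infty}\frac{w_2'(t)}{w_2(t)}=0,\tag{4}$$

where $w_1$ and $w_2$ are positive and $w_2$ is differentiable.

Let $\mathrm{BF}_{\gamma\nu}=p(\mathbf y|\mathcal M_\gamma)/p(\mathbf y|\mathcal M_\nu)$. Consistency for model choice, in the form proved in [10], is the statement

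$$\operatorname*{plim}_{n\to\infty}\mathrm{BF}_{\gamma\nu}=0\quad\text{for every }\mathcal M_\gamma\ne\mathcal M_\nu.\tag{5}$$

For any finite list of models that includes $\mathcal M_\nu$ and has fixed positive prior probabilities $\pi_\gamma$, Bayes' rule gives

$$p(\mathcal M_\nu|\mathbf y)=\Big(1+\sum_{\gamma\ne\nu}\frac{\pi_\gamma}{\pi_\nu}\mathrm{BF}_{\gamma\nu}\Big)^{-1}.$$

Thus (5) says that the posterior probability of the true model tends to 1 and that of each rival tends to 0. Summing over a list that grows with $n$ is a different problem [7, Cor. 2.6], which is treated neither in [10] nor here.

### 2.1 A Noninformative Prior for $(u,\sigma^2)$

The main theorem concerns the prior

$$p(u,\sigma^2)\propto1/\sigma^2.\tag{6}$$

**Theorem 1** *Under model (1), prior (6) and conditions (2)–(4), the consistency property (5) holds.*

This is Theorem 1 of [10] without two of its assumptions: we need neither $\mathbf 1_n'\mathbf K=\mathbf 0$ nor that the true model be non-null.

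The comparison with the Bayesian information criterion, Theorem 2 of [10], is a consequence. Put

$$\mathrm{RSS}_\gamma=\min_{\boldsymbol\theta}\|\mathbf y-\widetilde{\mathbf K}_\gamma\boldsymbol\theta\|^2,\qquad S_{\gamma\nu}=\frac n2\ln\frac{\mathrm{RSS}_\nu}{\mathrm{RSS}_\gamma}+\frac{n_\nu-n_\gamma}2\ln n.$$

**Theorem 2** *In the setting of Theorem 1, for $\mathcal M_\gamma\neq\mathcal M_\nu$,*

$$\ln\mathrm{BF}_{\gamma\nu}=S_{\gamma\nu}+\frac{n_\nu-n_\gamma}2\ln w_2(n)+O_p(1),\tag{7}$$

*and the ratio of $\ln\mathrm{BF}_{\gamma\nu}$ to $S_{\gamma\nu}+\frac{n_\nu-n_\gamma}2\ln w_2(n)$ tends to 1 in probability. If $\mathcal M_\gamma\not\supseteq\mathcal M_\nu$, so does $\ln\mathrm{BF}_{\gamma\nu}/S_{\gamma\nu}$.*

### 2.2 A Natural Conjugate Prior for $(u,\sigma^2)$

The second prior studied in [10] has fixed $\eta,a_\sigma,b_\sigma>0$ and takes

$$u\mid\sigma\sim N(0,\sigma^2/\eta),\qquad \sigma^{-2}\sim Ga(a_\sigma/2,\,b_\sigma/2).\tag{8}$$

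Here $b_\sigma/2$ is the rate parameter, and $u$ and $\boldsymbol\beta_\gamma$ are independent given $\sigma$.

**Theorem 3** *Theorems 1 and 2 remain true with (8) in place of (6).*

This contains Theorems 3 and 4 of [10], which also require $w_1$ to be decreasing.

## 3 Proofs

Let $m=n-1$ and $\boldsymbol\Sigma_\gamma=\operatorname{diag}(0,\,g_\gamma\mathbf K_{\gamma\gamma})$. This matrix is positive semidefinite and bounded in $n$. Define the regularized objective and its minimum by

$$J_\gamma(\boldsymbol\theta)=\|\mathbf y-\widetilde{\mathbf K}_\gamma\boldsymbol\theta\|^2+\boldsymbol\theta'\boldsymbol\Sigma_\gamma\boldsymbol\theta,\qquad T_\gamma=\min_{\boldsymbol\theta}J_\gamma(\boldsymbol\theta).$$

For $n>n_\gamma+1$ we have $T_\gamma\ge\mathrm{RSS}_\gamma>0$ almost surely. Also let $L_n=\ln(nw_2(n))$. By (4) and l'Hôpital's rule,

$$L_n\to\infty\qquad\text{and}\qquad L_n/n\to0.$$

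We begin with the usual evaluation of the marginal likelihood, leaving the minimum unsolved.

**Lemma 1** *With a nonrandom remainder,*

$$2\ln\mathrm{BF}_{\gamma\nu}=(n_\nu-n_\gamma)L_n+m\ln(T_\nu/T_\gamma)+O(1).$$

**Proof** Use as variables the coefficient vector $\boldsymbol\theta\in\mathbb R^{n_\gamma+1}$, intercept included, and the noise precision $\tau$. Up to a factor common to all models, likelihood times prior is

$$|g_\gamma\mathbf K_{\gamma\gamma}|^{1/2}\,\Big(\frac{\tau}{2\pi}\Big)^{(n_\gamma+1)/2}\,\tau^{m/2-1}\,e^{-\tau J_\gamma(\boldsymbol\theta)/2}.\tag{9}$$

The quadratic $J_\gamma$ has minimum $T_\gamma$ and leading matrix $\boldsymbol\Theta_\gamma=\widetilde{\mathbf K}_\gamma'\widetilde{\mathbf K}_\gamma+\boldsymbol\Sigma_\gamma$. A Gaussian integral in $\boldsymbol\theta$ and a gamma integral in $\tau$ therefore give, again up to a common factor,

$$p(\mathbf y|\mathcal M_\gamma)\propto|g_\gamma\mathbf K_{\gamma\gamma}|^{1/2}\,|\boldsymbol\Theta_\gamma|^{-1/2}\,T_\gamma^{-m/2}.$$

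By (4), $\ln|g_\gamma\mathbf K_{\gamma\gamma}|=-n_\gamma\ln w_2(n)+O(1)$. By (2), $\boldsymbol\Theta_\gamma/n$ has a positive definite limit, so $\ln|\boldsymbol\Theta_\gamma|=(n_\gamma+1)\ln n+O(1)$. Now take the ratio for $\gamma$ and $\nu$. ∎

### 3.1 Proof of Theorem 1

Write $\mathbf y=\boldsymbol\mu+\boldsymbol\epsilon$. Let $\mathbf P$ be the orthogonal projection onto the nonrandom space spanned by $\boldsymbol\mu$ and the columns of $\widetilde{\mathbf K}_\gamma$, and put

$$A=\|\boldsymbol\epsilon\|^2,\qquad Z=2\|\mathbf P\boldsymbol\epsilon\|^2.$$

The law of large numbers gives $\operatorname{plim}A/n=\sigma^2$. Since $\mathrm EZ=2\sigma^2\operatorname{tr}\mathbf P\le2\sigma^2(n_\gamma+2)$, Markov's inequality gives $Z=O_p(1)$.

For the true model, inserting the true coefficients gives

$$T_\nu\le J_\nu(\widetilde{\boldsymbol\beta}_\nu)\le A+B\tag{10}$$

for some constant $B\geq 0$.

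For the rival, every vector $\mathbf v=\boldsymbol\mu-\widetilde{\mathbf K}_\gamma\boldsymbol\theta$ satisfies $\mathbf P\mathbf v=\mathbf v$ and $\|\mathbf v\|^2\ge\Delta_\gamma$. Hence

$$\|\mathbf y-\widetilde{\mathbf K}_\gamma\boldsymbol\theta\|^2=A+\|\mathbf v\|^2+2\mathbf v'\mathbf P\boldsymbol\epsilon=A-Z+\tfrac12\|\mathbf v\|^2+\tfrac12\|\mathbf v+2\mathbf P\boldsymbol\epsilon\|^2,$$

and so

$$T_\gamma\ge\mathrm{RSS}_\gamma\ge A-Z+\tfrac12\Delta_\gamma.\tag{11}$$

With probability tending to one, $A>Z$. On this event (10) and (11) give

$$\frac{T_\nu}{T_\gamma}\le\frac{A+B}{A-Z}\Big(1+\frac{\Delta_\gamma}{2A}\Big)^{-1}.$$

The first factor is $1+O_p(1/n)$, so $m$ times its logarithm is $O_p(1)$. Lemma 1 now yields

$$2\ln\mathrm{BF}_{\gamma\nu}\le(n_\nu-n_\gamma)L_n-m\ln\Big(1+\frac{\Delta_\gamma}{2A}\Big)+O_p(1).\tag{12}$$

(a) If $\mathcal M_\gamma\not\supseteq\mathcal M_\nu$, then by (3) the right side of (12), divided by $n$, tends in probability to $-\ln\big(1+c_\gamma/(2\sigma^2)\big)<0$.

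(b) If $\mathcal M_\gamma\supsetneq\mathcal M_\nu$, then $n_\gamma>n_\nu$, and the right side is at most $-L_n+O_p(1)$.

In both cases $\ln\mathrm{BF}_{\gamma\nu}\to-\infty$ in probability, which is (5). ∎

### 3.2 Proof of Theorem 2

Let $\kappa$ be either $\gamma$ or $\nu$. Inequality (11) holds for any model, the true one included. Also $\mathrm{RSS}_\kappa\le\|\mathbf y\|^2=O_p(n)$, because $\|\boldsymbol\mu\|^2=O(n)$ by (2). These two bounds show that $\ln(\mathrm{RSS}_\kappa/n)=O_p(1)$.

The least-squares estimate $\hat{\boldsymbol\theta}$ in $\mathcal M_\kappa$ satisfies $\|\widetilde{\mathbf K}_\kappa\hat{\boldsymbol\theta}\|^2\le\|\mathbf y\|^2$, so $\hat{\boldsymbol\theta}=O_p(1)$ by (2). Therefore

$$\mathrm{RSS}_\kappa\le T_\kappa\le J_\kappa(\hat{\boldsymbol\theta})=\mathrm{RSS}_\kappa+O_p(1).$$

It follows that $T_\kappa/\mathrm{RSS}_\kappa=1+O_p(1/n)$. As $m=n+O(1)$, we get

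$$m\ln(T_\kappa/n)=n\ln(\mathrm{RSS}_\kappa/n)+O_p(1).$$

Substitution in Lemma 1 proves (7).

Dividing (7) by $\ln\mathrm{BF}_{\gamma\nu}$, which tends to $-\infty$ in probability, gives the first ratio. If $\mathcal M_\gamma\not\supseteq\mathcal M_\nu$, case (a) above shows that $1/\ln\mathrm{BF}_{\gamma\nu}=O_p(1/n)$. Since $\ln w_2(n)=o(n)$, the same division gives the second ratio. ∎

### 3.3 Proof of Theorem 3

Under (8), the density of $(u,\tau)$ is proportional to $\tau^{(a_\sigma-1)/2}e^{-\tau(b_\sigma+\eta u^2)/2}$. Likelihood times prior is therefore again of the form (9), now with

$$m=n+a_\sigma,\qquad \boldsymbol\Sigma_\gamma=\operatorname{diag}(\eta,\,g_\gamma\mathbf K_{\gamma\gamma}),\qquad J_\gamma(\boldsymbol\theta)=\|\mathbf y-\widetilde{\mathbf K}_\gamma\boldsymbol\theta\|^2+\boldsymbol\theta'\boldsymbol\Sigma_\gamma\boldsymbol\theta+b_\sigma.$$

We still have $m=n+O(1)$, and $\boldsymbol\Sigma_\gamma$ is still bounded and positive semidefinite. Beyond (9), nothing else about them was used. The positive constant $b_\sigma$ preserves $T_\gamma\ge\mathrm{RSS}_\gamma$, and it is absorbed by $B$ in (10) and by the $O_p(1)$ term in $J_\kappa(\hat{\boldsymbol\theta})$. Lemma 1 and Sections 3.1 and 3.2 thus apply unchanged. ∎

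## 4 Conclusions

Once the marginal likelihood is written in terms of the regularization problem that motivates the prior, the consistency theorem of [10] follows from the two deterministic inequalities (10) and (11). The same inequalities serve both priors and both kinds of rival.

The sampling distribution enters only through $\operatorname{plim}\|\boldsymbol\epsilon\|^2/n=\sigma^2$ and $\mathrm E\boldsymbol\epsilon\boldsymbol\epsilon'=\sigma^2\mathbf I_n$. By (11), these facts also make each $T_\gamma$ positive with probability tending to one. The same Bayes factors are therefore consistent under any i.i.d. errors with mean zero and finite positive variance. For mixtures of Zellner $g$-priors, an extension to spherically symmetric errors was obtained earlier in [6].
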